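# Approximation Thresholds for Global Reducts of Scaled Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global reduct of a formal context is a set of attributes that preserves the object quasi-order. Ganter and Kuznetsov proved that finding a smallest one is NP-hard, and suggested that scaled many-valued contexts are easier to handle. We determine how much easier they are when all columns carry the same fixed finite scale. For each nontrivial scale we compute a rational number τ with the following property: for n objects and every ε > 0, the approximation ratio (τ+ε) ln n can be achieved in polynomial time, whereas (τ−ε) ln n cannot unless NP = ZPP. We have τ = 1 exactly for the scales closed under complementation, and τ = 2 exactly for those whose quasi-order is not an equivalence. All other scales lie strictly in between. For the nominal scales with three, four and five values, τ is 7/6, 4/3 and 11/8.

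## 1 Introduction

A laboratory has recorded the genotypes of its plant varieties at many marker positions, with three possible genotypes at each. It now wants a cheap identification kit. A probe responds to one genotype at one position. Since a probe may stay silent for many reasons, every variety must be recognisable from the probes that do respond. How close to the smallest kit can an efficient algorithm come?

In the language of Formal Concept Analysis [7], the data form a many-valued context and the probes are the attributes obtained by nominal scaling. In general, let $\mathbb S=(V,A,J)$ be a finite formal context, called the *scale*. Take a table with a set $G$ of $n$ objects, an arbitrarily large set $C$ of columns, and entries in $V$. Its derived context has the attribute set $M=C\times A$, and an object has the attribute $(c,a)$ iff its entry in column $c$ has the scale attribute $a$. We call this an **$\mathbb S$-context**. As usual, $g'$ is the set of attributes of $g$. We write
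$$D(g,h)=g'\setminus h',$$
and likewise $D(v,w)$ for values of the scale.

**Definition 1.** *A set $F\subseteq M$ **separates** the ordered pair $(g,h)$ iff it meets $D(g,h)$. It is a **global reduct** iff it separates every pair with $D(g,h)\neq\emptyset$.*

Thus a global reduct preserves the *object quasi-order*, given by $g\le h \iff g'\supseteq h'$. The notion is due to Ganter and Kuznetsov [6]. They proved that minimising its size is NP-hard, and argued that problems of this kind become easier when the context comes from simple scales. We ask what this is worth in terms of the *approximation ratio*, the worst-case quotient of the size of the reduct found and the smallest size.

The greedy algorithm has ratio $1+2\ln n$ on every context [8]. The closest problem for which the best ratio is known is *test set*, which corresponds to Rough Set reducts with an equivalence as indiscernibility relation [11]. There a pair needs to be separated in only one of its two directions. Berman, DasGupta and Kao [1] obtained the ratio $1+\ln n$ for it, together with a matching conditional lower bound. Cui [2] placed the leading constant of the ordinary greedy algorithm for test set strictly between 1 and 2. These results do not determine the best ratio for the quasi-order. We shall see that here constants strictly between 1 and 2 belong to the problem itself, and that the scale decides which one occurs.

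## 2 Scales and Their Thresholds

Values with equal intents may be identified, and scale attributes that hold for all values or for none may be deleted. We assume that this has been done and that at least two values remain. The scale is **symmetric** iff its object quasi-order is an equivalence, that is, iff $D(v,w)\ne\emptyset$ whenever $v\neq w$. It is **complemented** iff the complement of each attribute extent is again an attribute extent. Complemented scales are symmetric.

In a symmetric scale, a column that separates a pair in one direction also separates it in the other, possibly by another attribute. We need to know the price of this. A *weight* is a nonnegative function $y$ on a finite set. We write $y(X)$ for its sum over $X$ and $|y|$ for its total. For $a\in A$ let $Z_a=\{(v,w)\mid a\in D(v,w)\}$. The **forward** and **backward value** of a weight $y$ on $A$ are
$$f_a(y)=\min_{(v,w)\in Z_a}y(D(v,w)),\qquad b_a(y)=\min_{(v,w)\in Z_a}y(D(w,v)).$$
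Both are concave in $y$, and $f_a(y)+b_a(y)\le|y|$. For a symmetric scale and $s,t\ge0$ put
$$\kappa_a(s,t)=\min\{|y| : f_a(y)\ge s,\ b_a(y)\ge t\},\qquad \kappa=\max_{a\in A}\kappa_a .$$
These functions are convex and positively homogeneous. Giving weight $s$ to $a$ and weight $t$ to every other attribute yields the second inequality in
$$s+t\le\kappa(s,t)\le s+(|A|-1)t. \tag{1}$$

**Definition 2.** *For a symmetric scale and an integer $j\geq1$, let $\tau_j$ be the minimum of $\kappa$ on*
$$Q_j=\Big\{(s,t)\ \Big|\ s,t\ge0,\ \ s+t\ge1,\ \ s+(2j-1)t\ge\frac{2j}{j+1}\Big\}.$$
*The **threshold** of the scale is $\tau(\mathbb S)=\sup_j\tau_j$. For a scale that is not symmetric, put $\tau(\mathbb S)=2$.*

Each $\tau_j$ is the optimum of a linear program with rational coefficients. Our main result is the following.

**Theorem 1.** *Fix a finite scale $\mathbb S$ as above and $\varepsilon>0$. Consider the problem of finding a smallest global reduct of an $\mathbb S$-context with $n\ge3$ objects.*

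1. *There is a deterministic polynomial-time algorithm with ratio $(\tau(\mathbb S)+\varepsilon)\ln n$.*
2. *Unless NP = ZPP, no polynomial-time algorithm has ratio $(\tau(\mathbb S)-\varepsilon)\ln n$ for all large $n$.*

The two parts are proved in Sections 4 and 5. First we describe the numbers that occur.

**Proposition 1.** *The threshold is a computable rational number in $[1,2]$. It equals 1 iff the scale is complemented, and it equals 2 iff the scale is not symmetric. For the nominal scale $(V,V,=)$ with $q$ values it is*
$$1+\max_{j\ge1}\frac{\min\{2j-2,\ q-2\}}{2j+2}.$$

*Proof.* Let the scale be symmetric. The points $(\frac{2j}{j+1},0)$, $(1-\frac1{2j+2},\frac1{2j+2})$ and $(0,1)$ lie in $Q_j$ and include all its vertices. Hence (1) gives
$$1\le\tau_j\le1+\frac{\min\{2j-2,\ |A|-2\}}{2j+2}. \tag{2}$$
So $\tau_j<2$ and $\tau_j\to1$. The supremum is therefore attained, rational and less than 2. For a nominal scale $D(v,w)=\{v\}$, so the upper bounds in (1) and (2) are equalities.

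If the scale is complemented, weight $s$ on $a$ and weight $t$ on its complement give $\kappa(s,t)=s+t$, and all $\tau_j$ are 1. Conversely, let $\tau_2=1$. An optimal point of $Q_2$ then has $s+t=1$ and $t\ge1/6$. A weight attaining $\kappa_a(s,t)=1$ is supported in $D(v,w)\cup D(w,v)$ for every $(v,w)\in Z_a$. Each attribute in its support therefore has the extent $a'$ or $V\setminus a'$. The latter occurs because $t>0$, so the scale is complemented.

Finally, if $\tau_2>1$, then (2) leaves only finitely many $j$ to be examined. ∎

**Example.** Dichotomic and interordinal scales have threshold 1, and ordinal scales have threshold 2. For nominal scales we obtain:

| values $q$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| threshold | 1 | 7/6 | 4/3 | 11/8 | 3/2 | 3/2 | 8/5 | 8/5 | 5/3 |

For even $q$ the threshold is $2q/(q+2)$. The answer to the question of the laboratory is thus a factor of $\frac76\ln n$.

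## 3 Weights and Close Pairs

In this section the scale is symmetric and $\tau=\tau(\mathbb S)$. Surplus backward value can be turned into forward value at no cost:

**Proposition 2.** *Let $s,t\ge0$. If $b_a(y)\ge t$ and $f_a(y)+b_a(y)\ge s+t$, then $\kappa_a(s,t)\le|y|$.*

*Proof.* Write $f,b$ for the two values, and choose $\alpha\in[0,1]$ with $\alpha b=t$. Multiply $y$ by $\alpha$ and add $(1-\alpha)(f+b)$ to the weight of $a$. The total does not increase. The new backward value is $t$, and the new forward value is $f+b-t\ge s$. ∎

**Proposition 3.** *For every $\delta\in(0,1]$ there are $s\ge t\ge0$ with $\kappa(s,t)\le\tau$ and*
$$s+(2r-1)t\ \ge\ \min\{1+(r-1)\delta,\ 2-2\delta\}\qquad\text{for all integers }r\ge1. \tag{3}$$

*Proof.* Ignore the condition $s\ge t$ at first. For $\delta=1/(j+1)$ take an optimal point of $Q_j$. Then (3) holds for $r=1$ and $r=j$ by definition, for $1<r<j$ by linear interpolation, and for $r>j$ because $t\ge0$. Between two consecutive such values of $\delta$, every right-hand side of (3) is affine in $\delta$, so we can take a convex combination of the two points. For $\delta\ge1/2$ take $(1,0)$.

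If $t>s$, replace both numbers by their mean. By Proposition 2 this does not increase $\kappa$. The left-hand side of (3) becomes $r(s+t)\ge r\min\{1,2-2\delta\}$, which suffices. ∎

We also need the fact that few pairs of objects can have almost the same intent. The following is a weak form of the inequalities of Rashtchian and Raynaud [13]. We include the standard compression argument.

**Proposition 4.** *Let $r\geq 1$. Among $n$ distinct subsets of a $k$-element set, the number of ordered pairs $(X,Y)$ with $|X\triangle Y|\le2r+1$ is at most*
$$B_r=2n(k+1)^r(1+\lfloor\log_2n\rfloor)^{2r+1}.$$

*Proof.* Call such pairs close. Fix an element $m$, and replace each member $X\ni m$ by $X\setminus\{m\}$ unless that set is already present. To see that the number of close pairs does not decrease, group the members by their trace outside $m$. Only groups whose traces have distance exactly $2r+1$ matter. The number of close pairs from one such group to another is at most the smaller of the two group sizes, and it equals that size after the replacement.

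Repeating this, we reach a family closed under taking subsets. Its members have at most $\log_2n$ elements. In a close pair one of the two differences, say $Y\setminus X$, has at most $r$ elements. Given $X$, there are at most $(k+1)^r$ choices for $Y\setminus X$ and at most $(1+\lfloor\log_2n\rfloor)^{2r+1}$ choices for $X\setminus Y$. ∎

Consider the pairs that a small reduct separates only once. If there are very many of them, Proposition 4 forces most of them to be separated several times in the opposite direction. This is why it can pay to buy backward value.

## 4 Finding Small Global Reducts

We use the following theorem of Lovász [8]. If each of $p\geq1$ given sets has weight at least 1 under a weight $x$, then the greedy algorithm finds at most $(1+\ln p)|x|$ elements meeting all of them.

*Proof of Theorem 1, part 1.* We delete duplicate objects. A bounded number of objects admits only a bounded number of attribute extents, and can be handled exactly. So let $n$ be large. For a scale that is not symmetric the greedy algorithm suffices. Let the scale be symmetric, so that all ordered pairs of distinct objects must be separated.

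Fix a large integer $\Delta$ and put $\eta=1/\Delta$. The notation $\tilde O$ hides constants and powers of $\log n$ that depend on $\mathbb S$ and $\eta$ only. Let $k$ be the size of a smallest global reduct. We may assume that $k$ is known, by trying all values. Since $n-1$ columns suffice to distinguish $n$ rows, $k\le|A|n$. Let $\delta$ be the least positive multiple of $\eta$ with $k\le|A|n^\delta$. Then $\delta\le1$ and $k\ge n^{\delta-\eta}$.

*Step 1: a linear program.* For a weight $x$ on $M$ let $d(g,h)=x(g'\triangle h')$. We compute $x$ such that
$$|x|\le k,\qquad x(D(g,h))\ge1\quad(g\ne h),$$
$$\sum_{g\ne h}\max\{0,\,2r+2-d(g,h)\}\le(2r+2)B_r\quad(r=1,\dots,\Delta).$$
With one extra variable for each maximum, this is a linear program of polynomial size. By Proposition 4, the indicator function of a smallest global reduct is feasible.

The **rank** of a pair of distinct objects is the integer $r$ with $2r-\eta\le d(g,h)<2r+2-\eta$. It is at least 1. A pair of rank $r\le\Delta$ contributes more than $\eta$ to the $r$-th sum, so there are $\tilde O(n^{1+r\delta})$ such pairs.

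*Step 2: spreading the weight.* Take $(s,t)$ from Proposition 3, and weights $y_a$ attaining $\kappa_a(s,t)$. These come from a finite list depending only on $\mathbb S$ and $\eta$. By (1) we have $t\le1$. Put
$$z(c,e)=7\eta\,x(c,e)+\sum_{a\in A}x(c,a)\,y_a(e)\qquad(c\in C,\ e\in A).$$
Then $|z|\le(\tau+7\eta)k$. For a pair of rank $r$, summing over the columns gives
$$\begin{aligned}z(D(g,h))&\ge(s+7\eta)\,x(D(g,h))+t\,x(D(h,g))\\&\ge s-t+7\eta+t\,d(g,h)\\&\ge\min\{1+(r-1)\delta,\ 2-2\delta\}+6\eta .\end{aligned}\tag{4}$$
Call the pair **near** if the first term attains this minimum, and **far** otherwise.

*Step 3: classes.* Greedily choose attributes meeting every set $g'\triangle h'$ whose $(x+z)$-weight exceeds $\Delta$. Let $F_0$ consist of all attributes of the columns so touched. Lovász's bound, applied to $\eta(x+z)$, gives $|F_0|=O(\eta k\ln n)$, with a constant that depends only on $|A|$.

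Objects that agree in all these columns form a **class**. Since the scale is symmetric, $F_0$ separates all pairs from different classes. From now on we consider only pairs within a class. They have rank at most $\Delta$ and satisfy $z(g'\triangle h')\le\Delta$.

Choose a representative in each class, and let $o(g)$ represent the class of $g$. Call an attribute **heavy** if it belongs to $g'\triangle o(g)'$ for more than $H=n^{1-\delta+2\eta}$ objects $g$. The heavy attributes have total $z$-weight at most $n\Delta/H=\Delta n^{\delta-2\eta}$.

Let $g^+$ and $g^-$ be the sets of non-heavy attributes in $D(g,o(g))$ and in $D(o(g),g)$, respectively. Each has $z$-weight at most $\Delta$. Put
$$W(g,h)=(g^+\cap h^+)\cup(g^-\cap h^-).$$
Since $o(g)=o(h)$, the following facts are immediate:

- every non-heavy element of $D(g,h)$ lies in $g^+\cup h^-$;
- $g^+\cup h^-\subseteq D(g,h)\cup W(g,h)$, and $D(g,h)\cap W(g,h)=\emptyset$;
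- every attribute lies in $W(g,h)$ for at most $H^2$ pairs.

*Step 4: sampling.* Put each $m\in M$ into a set $F_1$ independently with probability $1-n^{-z(m)}$. Then $F_1$ misses a set $X$ with probability $n^{-z(X)}$, and meets it with probability at most $z(X)\ln n$. Its expected size is at most $|z|\ln n$.

Call a pair **exceptional** if $F_1$ does not separate it, and either it is near or $F_1$ meets $W(g,h)$. By (4) and Step 1, the expected number of near exceptional pairs is $\tilde O(n^{\delta-6\eta})$. As $D(g,h)$ and $W(g,h)$ are disjoint, the expected number of far exceptional pairs is at most
$$n^{-(2-2\delta+6\eta)}\sum_{(g,h)}z(W(g,h))\ln n\ \le\ n^{-(2-2\delta+6\eta)}H^2|z|\ln n=\tilde O(n^{\delta-2\eta}).$$

Call a set $g^+$ or $g^-$ **unlucky** if it has $z$-weight at least $1-\delta+2\eta$ and $F_1$ misses it. The expected number of unlucky sets is at most $2n^{\delta-2\eta}$.

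*Step 5: repair.* Let $(g,h)$ be neither separated by $F_1$ nor exceptional. Then it is far, and $F_1$ misses $g^+\cup h^-$. By (4), either the heavy part of $D(g,h)$ has weight at least $2\eta$, or one of $D(g,h)\cap g^+$ and $D(g,h)\cap h^-$ has weight at least $1-\delta+2\eta$. In either case, $D(g,h)$ has weight at least $2\eta$ on attributes that are heavy or lie in an unlucky set.

Give each such attribute $m$ the weight $z(m)/(2\eta)$. Add weight 1 on one separating attribute for each exceptional pair. Now every remaining set $D(g,h)$ has weight at least 1, and the total weight is at most
$$\Phi=\#\{\text{exceptional pairs}\}+\frac{\Delta}{2\eta}\Big(n^{\delta-2\eta}+\#\{\text{unlucky sets}\}\Big).$$
So the greedy algorithm completes $F_0\cup F_1$ to a global reduct with at most $(1+2\ln n)\Phi$ further attributes. Since $n^{\delta-2\eta}\le kn^{-\eta}$,
$$\mathbf E\big[\,|F_1|+(1+2\ln n)\Phi\,\big]\le(\tau+7\eta)k\ln n+o(k).$$

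Apart from a constant, the quantity in brackets is a weighted sum of polynomially many indicators. Each says that $F_1$ misses a given set, or meets a given set, or misses one given set and meets a disjoint one. Their conditional expectations are easily computed to any required precision. The method of conditional expectations [12] therefore finds a suitable $F_1$ deterministically. The resulting reduct has size at most $(\tau+O(\eta))k\ln n$, and it remains to choose $\eta$ small. ∎

## 5 Hard Contexts

We reduce from the following form of *label cover*.

INSTANCE: Sets $U,R,\Sigma$ of size at most $N$, nonempty sets $\Sigma_u\subseteq\Sigma$ for $u\in U$, maps $\pi_{u\rho}:\Sigma_u\to\Sigma$ for $u\in U$ and $\rho\in R$, and a probability distribution on $U\times R$ whose marginal on $U$ is uniform. The *value* is the maximum of $\Pr[\pi_{u\rho}(\ell(u))=\ell(\rho)]$ over all labellings with $\ell(u)\in\Sigma_u$ and $\ell(\rho)\in\Sigma$.

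QUESTION: Is the value 1, or is it at most $(\ln N)^{-3}$?

Dinur and Steurer [3, Corollary 1.4] proved that, for every constant $c$, it is NP-hard to distinguish value 1 from value at most $(\log N)^{-c}$ for label cover instances of size $N$. Their instances are bipartite multigraphs with projections on the edges. To reach the form above, delete each label of $u$ on which a projection is undefined or two parallel edges disagree. (If no label remains, the value is not 1.) Then replace $u$ by $\deg(u)$ copies that share its probability equally. Neither step increases the value or destroys value 1, so the question above is NP-hard.

The marking rule in step 3 below is a random version of the partition systems used for set cover by Lund and Yannakakis [9], Feige [4] and Moshkovitz [10]. The pools, the signs and the two kinds of gadgets serve to enforce the two inequalities that define $Q_j$.

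Let the scale be symmetric, and fix $j$ with $\tau_j=\tau=\tau(\mathbb S)$. By linear programming duality there is a rational probability distribution $(\lambda_a)_{a\in A}$ with
$$\sum_a\lambda_a\kappa_a(s,t)\ge\tau\qquad\text{for all }(s,t)\in Q_j. \tag{5}$$
Fix a small $\eta>0$. Let $K$ be $N^{\lceil 2/\eta\rceil}$ times the common denominator of the $\lambda_a$, and let $L=(j+1)\ln K$. Asymptotic notation refers to $N\to\infty$, with constants depending only on $\mathbb S$ and $\eta$.

There are $K$ **blocks**. Block $i$ has a **type** $a(i)\in A$, and exactly $\lambda_aK$ blocks have type $a$. The table has a column $(i,u,\sigma)$ for each block $i$, each $u\in U$ and each $\sigma\in\Sigma_u$.

The objects come in independently generated **gadgets**. For each $r\in\{1,j\}$ there are $N^2K^{j+1-r}$ gadgets of **order** $r$, made as follows.

1. Draw $\rho\in R$ from its marginal distribution. Draw independent uniform signs $\theta(\beta)\in\{+,-\}$ for $\beta\in\Sigma$.
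2. Put each block, independently and uniformly, into one of $r$ red and $r$ blue **pools**. If $i$ lies in the first red or the first blue pool, the column $(i,u,\sigma)$ gets the sign $\theta(\pi_{u\rho}(\sigma))$. It gets the sign $-$ if $i$ lies in another red pool, and $+$ if $i$ lies in another blue pool. For each block $i$ and each sign, draw independently a uniform pair $(v,w)\in Z_{a(i)}$.
3. Create one red object for each way of choosing one block from every red pool. Create blue objects in the same way. For each object, each of its $r$ blocks $i$, and each $\beta\in\Sigma$, draw independently an element $u$ from the conditional distribution given $\rho$. **Mark** the object in all columns $(i,u,\sigma)$ with $\pi_{u\rho}(\sigma)=\beta$.
4. Fill each column using the pair $(v,w)$ drawn for its block and sign. If the sign is $+$, the marked objects get $v$ and the other objects of the gadget get $w$. If it is $-$, the marked objects get $w$ and the others get $v$.

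Finally, add $O(L)$ **address columns**, in which the number of each object's gadget is written in binary with two values of the scale. The construction takes polynomial time. It has $n\le4N^2K^{j+1}$ objects, so $\ln n\le(1+\eta)L$ for large $N$.

**Proposition 5.** *If the value is 1, then for every outcome of the construction some set of $K|U|+O(L)$ attributes separates all ordered pairs of distinct objects.*

*Proof.* Let $\ell$ be a labelling of value 1. Take all attributes of the address columns. They separate the pairs from different gadgets. For each $i$ and $u$, take also the attribute $a(i)$ of the column $(i,u,\ell(u))$.

Consider one gadget. The draws for $\beta=\ell(\rho)$ mark every object in a chosen column of each of its blocks. The sign of that column depends only on the pool, and is $\theta(\ell(\rho))$ for both first pools.

Two objects $g,h$ of the same colour have different blocks in some pool. Two objects of different colours have different blocks in the two first pools. In both cases we find two chosen columns of equal sign, one marking $g$ but not $h$, and the other marking $h$ but not $g$. One of their chosen attributes separates $(g,h)$ and the other separates $(h,g)$. ∎

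**Proposition 6.** *If the value is at most $(\ln N)^{-3}$, then with probability $1-o(1)$ no set of at most $(1-3\eta)\tau LK|U|$ attributes separates all ordered pairs of distinct objects.*

*Proof.* The attribute set does not depend on the random choices. It has $\exp(O(NK\log^2N))$ subsets of the stated size. So it suffices to show that a fixed such set $F$ separates all pairs with probability at most $\exp(-\Omega(N^2K))$. All estimates below are uniform in $F$.

*Step 1: good elements of $R$.* Let $\Lambda_i(u)$ be the set of those $\sigma$ for which $F$ contains an attribute of the column $(i,u,\sigma)$. Its mean size over all $i$ and $u$ is at most $2L$. For $\rho\in R$ and $e\in A$ define
$$y_i^\rho(e)=\frac1L\,\mathbf E_{u\mid\rho}\,\big|\{\sigma\mid((i,u,\sigma),e)\in F\}\big|,\qquad
\mu_i^\rho=\max_{\beta}\ \Pr_{u\mid\rho}\big[\beta\in\pi_{u\rho}(\Lambda_i(u))\big].$$
The mean of $|y_i^\rho|$ over $i$ and $\rho$ is at most $(1-3\eta)\tau$.

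Fix $i$. Label each $\rho$ by a maximising $\beta$. Label each $u$ by a random element of $\Lambda_i(u)$, or arbitrarily if this set is empty. Comparing this labelling with the value gives
$$\mathbf E_\rho\,\mu_i^\rho\le L^2(\ln N)^{-3}+\Pr_u\big[|\Lambda_i(u)|>L^2\big].$$
Since $L=\Theta(\log N)$, the mean of $\mu_i^\rho$ over $i$ and $\rho$ is $O(1/L)$.

Call $\rho$ **good** if the mean of $|y_i^\rho|$ over $i$ is less than $(1-2\eta)\tau$, and $\mu_i^\rho\le L^{-1/2}$ holds for all but at most $L^{-1/4}K$ blocks. By Markov's inequality, $\rho$ is good with probability at least $\eta-o(1)$. Fix a good $\rho$ and omit the superscript.

*Step 2: a violated inequality.* For each type $a$ that occurs, let $\bar y_a$ be the mean of the $y_i$ over the blocks of that type. Taking minima over these types, define $s,t\ge0$ by
$$t=\min_a b_a(\bar y_a),\qquad s+t=\min_a\big(f_a(\bar y_a)+b_a(\bar y_a)\big).$$
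Then $s+t\le2$. Proposition 2 gives $\kappa_a(s,t)\le|\bar y_a|$, and hence $\sum_a\lambda_a\kappa_a(s,t)<(1-2\eta)\tau$. By (5), the point $(s,t)/(1-2\eta)$ is not in $Q_j$. So for some $r\in\{1,j\}$ we have
$$s+(2r-1)t\le\frac{j+r}{j+1}-2\eta. \tag{6}$$

Put $\xi=\eta/(2j+2)$, $f_i=f_{a(i)}(y_i)$ and $b_i=b_{a(i)}(y_i)$. Among the blocks with $\mu_i\le L^{-1/2}$, let $X_1$ consist of those with $f_i+b_i\le s+t+\xi$, and let $X_2$ consist of those with $b_i\le t+\xi$. By concavity, the mean of $f_i+b_i$ over one of the types is at most $s+t$, and the mean of $b_i$ over one of the types is at most $t$. Markov's inequality shows that $X_1$ and $X_2$ each have $\Omega(K)$ elements.

*Step 3: usable blocks.* Consider a gadget of order $r$ that has drawn $\rho$. In a column with the pair $(v,w)$, define the **relevant** scale attributes according to the colour of its pool and its sign:

| | sign $+$ | sign $-$ |
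|---|---|---|
| red | $D(v,w)$ | $D(w,v)$ |
| blue | $D(w,v)$ | $D(v,w)$ |

Call an object **hidden** if $F$ contains no relevant attribute of any column in which the object is marked. No column marks both a red object $g$ and a blue object $h$, and they agree wherever neither is marked. Where exactly one is marked, the attributes separating $(g,h)$ are the relevant ones. So if both are hidden, $F$ does not separate $(g,h)$.

For each block $i$, fix a pair $(v,w)\in Z_{a(i)}$ attaining $f_i$ and put $E_i^f=D(v,w)$. Fix also a pair $(\tilde v,\tilde w)\in Z_{a(i)}$ attaining $b_i$ and put $E_i^b=D(\tilde w,\tilde v)$. Let $\varphi_{i\beta}$ be the probability, over $u$ given $\rho$, that $F$ contains some $((i,u,\sigma),e)$ with $\pi_{u\rho}(\sigma)=\beta$ and $e\in E_i^f$. Define $\psi_{i\beta}$ in the same way with $E_i^b$. All these numbers are at most $\mu_i$, and
$$\sum_\beta\varphi_{i\beta}\le Lf_i,\qquad\sum_\beta\psi_{i\beta}\le Lb_i .$$

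Call $i\in X_1$ **balanced** if both the sum
$$\sum_{\theta(\beta)=+}\varphi_{i\beta}+\sum_{\theta(\beta)=-}\psi_{i\beta}$$
and the sum with the two signs exchanged are at most $L(s+t+3\xi)/2$. Each has mean at most $L(s+t+\xi)/2$ and variance $O(L)$. By Chebyshev's inequality, a block of $X_1$ is unbalanced with probability $O(1/L)$. So with probability $1-o(1)$ at least half of $X_1$ is balanced. Fix such a $\theta$.

Call a block $i$ **usable** if the following two conditions hold.

- It is a balanced member of $X_1$ lying in a first pool, or a member of $X_2$ lying in another pool.
- Its relevant sets for the signs $+$ and $-$ are $E_i^f$ and $E_i^b$ if its pool is red, and $E_i^b$ and $E_i^f$ if its pool is blue.

Given the pool, the second condition holds with probability at least $|V|^{-4}$. The choices for different blocks are independent. So with probability $1-o(1)$ each of the $2r$ pools contains $\Omega(K)$ usable blocks. Fix such an outcome.

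*Step 4: hidden objects.* In each colour there are now $\Omega(K^r)$ objects all of whose blocks are usable. They are hidden independently of each other. For each of them, the probability of being hidden is a product $\prod(1-p)$ with one factor for each of its blocks $i$ and each $\beta$, where $p$ is $\varphi_{i\beta}$ or $\psi_{i\beta}$. The block from the first pool contributes the terms of one of the two balanced sums. Every other block contributes the $\psi_{i\beta}$. By (6),
$$\sum p\le L\Big(\frac{s+t+3\xi}{2}+(r-1)(t+\xi)\Big)\le\frac L2\Big(\frac{j+r}{j+1}-\eta\Big).$$
Each $p$ is at most $L^{-1/2}$, and $1-p\ge e^{-p(1+p)}$ for $0\le p\le1/2$. For large $N$ the product is therefore at least $K^{-(j+r)/2}$.

Since $r\le j$, a hidden red object exists with probability $\Omega(K^{(r-j)/2})$. Independently, the same holds for blue. So the gadget contains an unseparated pair with probability $\Omega(K^{r-j})$.

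The order $r$ in (6) depends on $\rho$, but one order serves for a set of good $\rho$ of probability at least $\eta/3$. Each of the $N^2K^{j+1-r}$ independent gadgets of that order contains an unseparated pair with probability $\Omega(K^{r-j})$. Hence $F$ separates all pairs with probability at most $\exp(-\Omega(N^2K))$. ∎

*Proof of Theorem 1, part 2.* Let the scale be symmetric, and suppose that an algorithm has ratio $(\tau-\varepsilon)\ln n$ for large $n$. Contexts with few objects can be solved exactly. Choose $\eta$ so small that
$$(\tau-\varepsilon)(1+\eta)^2\le(1-3\eta)\tau .$$
Given a label cover instance with large $N$, build the context and run the algorithm. Accept iff its output separates all ordered pairs of distinct objects and has at most $(1-3\eta)\tau LK|U|$ elements.

By Proposition 5, instances of value 1 are always accepted. By Proposition 6, instances of small value are accepted with probability $o(1)$. Both statements remain true when each distribution is approximated exponentially well, within its support, by fair coins. Thus NP ⊆ coRP, which implies NP = ZPP.

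Now suppose that the scale is not symmetric, and choose values $v,w$ with $w'\subsetneq v'$. Given any formal context, make one column for each attribute $m$, with the entry $v$ on $m'$ and $w$ elsewhere. Each derived attribute of this column is either constant or a copy of $m$, and at least one is a copy. So an algorithm for $\mathbb S$-contexts yields the same ratio for all formal contexts, and in particular for nominally scaled ones. The nominal thresholds $2q/(q+2)$, for even $q$, tend to 2. The symmetric case therefore excludes the ratio $(2-\varepsilon)\ln n$. ∎

## 6 Conclusion

Ganter and Kuznetsov showed, by a reduction from three-dimensional matching [5], that smallest global reducts are hard to find. Assuming NP ≠ ZPP, we have determined for every fixed finite scale the leading term of the best approximation ratio that polynomial time allows. Knowing the scale improves on the general constant 2 precisely when the scale's indiscernibility relation is an equivalence. The constant 1 of the test set problem is recovered precisely when the scale is complemented.

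Our results concern global reducts of tables with arbitrarily many columns. They make no claim about a bounded number of columns, or about feature sets for a prescribed set of positive examples. The reduction is randomised, and we do not know whether the lower bound holds under the weaker assumption P ≠ NP.
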